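# Horizon-Free Submodular Online Learning With Budgeted Queries in Open Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies online task allocation in an open team with a submodular utility, where each agent has at most $m$ actions and only $Q$ of the $d$ marginal gains can be evaluated per round. The known guarantee for this problem is a $1/2$-approximate dynamic regret bound that grows with the horizon and depends on the learner's own policies. With the same feedback and assumptions, we bound this regret by $O((d/Q)\,m\log m)$ times the number of arrivals and action changes of the comparator, at every horizon. If queries may leave out some teammates, the same bound holds at factor $1-1/e$. The horizon in fact disappears at every factor below $1-(1-1/m)^m$, which is the optimal threshold. A lower bound against adaptive environments matches the regret up to a logarithm of $m$, for every budget in the first query model and for at least one query per agent in the second.

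## 1 Introduction

When cooperating agents sense or serve overlapping targets, the team utility is typically submodular. A learner can then improve the agents' policies by evaluating the marginal gains of actions they did not take. In a large team it can afford only a few such evaluations per round, and in an open team it must also relearn as agents come and go.

Liu et al. (2026a) formalized this problem, building on the SubMAPL method of Liu et al. (2026b). They bound the $1/2$-approximate dynamic regret by a Kullback-Leibler (KL) tracking term plus a feedback term that accumulates over the $T$ rounds. Without a budget, Zhang et al. (2025) obtain factor $1-c/e$ for curvature $c$, with regret $O(\sqrt{TP_T})$ for comparator path length $P_T$. Pedramfar and Aggarwal (2026) determine the best worst-case factors over all matroids: $1/2$ if only bases are queried and $1-1/e$ otherwise. Their lower bounds concern the factors and leave the regret rates open.

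Giving up some of the factor is known to reduce regret. Foster et al. (2016) use this for shifting experts and dynamic populations, with a remaining factor $\log T$. The closest work is by Quinn and Aggarwal (2026), who obtain *static* bandit regret independent of $T$ at any factor below that of a linearization. Their results cover factor $1/2$ for assignments, and factor $1-1/e$ for a cardinality constraint, where they improve on Nikolaou and Terzi (2026). For matroids, including one action per agent, their bound at $1-1/e$ is of order $T^{2/3}$, as is that of Wan and Zhang (2026).

**Contribution.** We determine, up to a logarithm, how much regret one change of the comparator costs under a query budget.

- We prove *dynamic* regret bounds with no dependence on $T$ beyond the path length, which the learner need not know. They hold below factor $m/(2m-1)>1/2$ with the queries of Liu et al. (2026a). They hold below $1-(1-1/m)^m>1-1/e$ if queries may omit teammates.
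- We prove a lower bound on the regret rate. It shows that the cost per change at factor $1/2$ is $\widetilde\Theta(md/Q)$ in the model of Liu et al. (2026a). The same is true at factor $1-1/e$ in the second model when $Q$ is at least the number of agents.
- We also remove the horizon at factor $1-c/e$, and at factor $1-1/e$ under bandit feedback. These bounds replace the $\sqrt T$ and $T^{2/3}$ rates above for the one-action-per-agent constraint.

The two threshold factors are known. The factor $m/(2m-1)$ appears offline in Dobzinski and Schapira (2006) and Iwata et al. (2016), and online in Soma (2019) and Quinn and Aggarwal (2026). Feldman et al. (2011) attain $1-(1-1/m)^m$ offline.

**Organization.** Section 2 states the problem and Section 3 recalls the existing bound. Section 4 gives the algorithm, Section 5 its guarantees, and Section 6 the lower bounds. Section 7 concludes. Proofs are in the Appendix.

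## 2 Setup and Problem Statement

At round $t=1,\dots,T$, a set $\mathcal N_t$ of at most $n$ agents is active. Agent $i$ has a nonempty set $\mathcal A_{i,t}$ of at most $m$ actions, where $m\ge2$. Let $\Omega_t$ be the set of available agent-action pairs $v=(i,a)$, with $d_t=|\Omega_t|\le d$. A *joint action* contains one pair per active agent. For $S\subseteq\Omega_t$, the set $S^{-i}$ omits the pairs of agent $i$.

The utility is $F_t:2^{\Omega_t}\to\mathbb R$, with the system state absorbed in the index $t$. We write $F_t(v\mid S)=F_t(S\cup\{v\})-F_t(S)$. The environment may choose $\Omega_t$ and $F_t$ from the whole past, including past queries.

The learner sees $\Omega_t$, commits to a joint action $A_t$, and makes $Q_t\in\{1,\dots,d_t\}$ queries. These are its only access to $F_t$. We consider two query models.

- A **full-context** query returns $F_t((i,a)\mid A_t^{-i})$. This is the model of Liu et al. (2026a).
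- A **partial-context** query returns $F_t((i,a)\mid S^{-i})$ for a chosen $S\subseteq A_t$.

**Assumption 1 (Stage utility).** Each $F_t$ is monotone and submodular, with $F_t(\varnothing)=0$. Every query allowed by the model has an answer in $[0,L]$.

Let $\mathcal F_t$ be the set of policies, that is, of vectors $x\in\mathbb R_+^{\Omega_t}$ with $\sum_a x_{i,a}=1$ for each $i\in\mathcal N_t$. Let $\widetilde f_t(x)$ be the expected utility when the agents sample independently from $x$.

A *comparator* is a sequence $u_t\in\mathcal F_t$ in which $u_t$ is determined before the learner's random draws at round $t$. It may depend on $F_t$, so stagewise optimal policies are comparators. Its path length is

$$
P_T(u)=\sum_{t=1}^T\sum_{(i,a)\in\Omega_t}\big(u_{i,a,t}-u^-_{i,a,t}\big)_+ .
$$

Here $u^-_{i,a,t}$ is the probability of $a$ in the previous round in which $i$ was active. It is zero if there is no such round or if $a$ was unavailable then. For a sequence of joint actions, $P_T$ counts first arrivals and action changes.

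**Problem 1 (Budgeted online learning).** Using $Q_t$ queries at round $t$, bound for every comparator

$$
\operatorname{Reg}_T^{\alpha}(u)=\mathbb E\sum_{t=1}^T\big(\alpha\widetilde f_t(u_t)-F_t(A_t)\big).
$$

Expected utilities are assumed finite. The regret of Liu et al. (2026a) is the case $\alpha=1/2$ with $u$ stagewise optimal.

## 3 Preliminaries: Budgeted Mirror Ascent

Let $\mathcal P_t$ be the set of $y\in\mathbb R_+^{\Omega_t}$ with $\sum_a y_{i,a}\le1$ for each $i$. Write $S\sim\mathcal D_t(y)$ if each agent $i$ independently contributes $(i,a)$ with probability $y_{i,a}$, and nothing otherwise. The partition multilinear extension $\widetilde f_t(y)=\mathbb E F_t(S)$ is affine in each agent's block. Hence (Zhang et al., 2025; Liu et al., 2026b)

$$
\nabla_{i,a}\widetilde f_t(y)=\mathbb E\,F_t((i,a)\mid S^{-i})\ge0. \tag{1}
$$

Liu et al. (2026a) query pair $v$ with probability $\rho_{v,t}\ge\rho_{\min}$ and feed importance-weighted answers to KL mirror ascent. For a step size $\eta\le\rho_{\min}/L$, their main theorem gives

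$$
\operatorname{Reg}_T^{1/2}\le\frac{\mathbb E D_{\rm KL}(u_1\Vert x_1)+\mathcal V_T^{\rm open}}{2\eta}+\frac{(e-2)\eta L^2}{2}\sum_{t=1}^T\mathbb E\sum_{v\in\Omega_t}\frac{x_{v,t}}{\rho_{v,t}}. \tag{2}
$$

The term $\mathcal V_T^{\rm open}$ sums the increases in KL divergence between comparator and learner caused by changes of comparator or domain.

Even if $\mathcal V_T^{\rm open}=0$, tuning $\eta$ in (2) gives order $\sqrt T$. Moreover, a short path does not keep the regret of that method small.

**Example.** Take one agent with five actions, a constant observation, full feedback and a uniform initial policy. Split the horizon into five equal phases. In phase $j$, action $j$ has utility $1$ and the others have utility $0$, so the optimal sequence has $P_T=5$. During phase $j$, each of the actions $1,\dots,j-1$ has at least the cumulative gain of action $j$. Mirror ascent therefore plays $j$ with probability at most $1/j$. For every step size, its $1/2$-regret is at least $\frac T2-\frac T5\sum_{j\le5}\frac1j=\frac{13}{300}T$.

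## 4 Policy Learning With Bounded Logits

Our method has two ingredients. A concave transformation of the policy raises the factor by order $1/m$. The logit update then spends part of this surplus on keeping the logits bounded.

**Executed policy.** Agent $i$ stores logits $\theta_{i,a}\ge0$ and sets $p_{i,a}=e^{\theta_{i,a}}/\sum_{b\in\mathcal A_{i,t}}e^{\theta_{i,b}}$. The factor $\alpha_m$ and the map $\psi$ depend on the query model:

| Queries | $\alpha_m$ | $\psi(q)$ |
|---|---|---|
| full-context | $m/(2m-1)$ | $mq/(m-1+mq)$ |
| partial-context | $1-(1-1/m)^m$ | $1-e^{-\tau q}$, with $\tau=m\ln\frac m{m-1}$ |

In both cases $\psi$ is concave, $\psi(0)=0$ and $\psi(1/m)=1/m$. Padding $p_i$ with zeros to length $m$ and applying Jensen's inequality gives $\sum_a\psi(p_{i,a})\le1$. The executed policy therefore satisfies

$$
x_{i,a}:=\frac{\psi(p_{i,a})}{\sum_b\psi(p_{i,b})}\ \ge\ \psi(p_{i,a}). \tag{3}
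$$

**Context and weights.** After drawing $A\sim\mathcal D_t(x)$, the learner forms a context $S\subseteq A$ and weights $\omega_v\in[0,1]$.

- With full-context queries, $S=A$ and $\omega_v=\alpha_m(1-\psi(p_v))$.
- With partial-context queries, it draws $z\in[0,\tau]$ with density $e^{z-\tau}/(1-e^{-\tau})$ and sets $y_v(z)=1-e^{-zp_v}$. It keeps each $v\in A$ independently with probability $y_v(z)/x_v$, which is at most one by (3). Given $z$, this yields $S\sim\mathcal D_t(y(z))$. The weights are $\omega_v=(1-e^{-\tau})e^{-zp_v}$.

The second rule combines non-oblivious gradient averaging (Filmus and Ward, 2014; Zhang et al., 2022) with the trajectory and stopping time of measured continuous greedy (Feldman et al., 2011). Lu et al. (2026) use a related exponential parametrization for online non-monotone objectives.

**Update.** Let $Z_v$ indicate that $v$ is queried, and let $\rho_v=\Pr(Z_v=1)\ge\rho_{\min}$. For a slack $\varepsilon\in(0,1]$ and $\eta=\varepsilon\rho_{\min}/(2L)$, set

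$$
\widehat g_{i,a}=\frac{Z_{i,a}}{\rho_{i,a}}\,\omega_{i,a}F_t((i,a)\mid S^{-i}), \tag{4}
$$

$$
\bar\theta_{i,a}=\Big(\theta_{i,a}+\eta\widehat g_{i,a}-(1+\varepsilon)\eta\langle p_i,\widehat g_i\rangle\Big)_+ . \tag{5}
$$

Flooring the weights is a standard tracking device (Herbster and Warmuth, 2001; see also Tammelin, 2014). Together with the factor $1+\varepsilon$, it also gives a deterministic ceiling on the logits that does not depend on $T$.

**Algorithm 1 (round $t$).**

1. For each active agent, discard the logits of unavailable actions and give logit $0$ to new actions. Leave inactive agents unchanged.
2. Compute $p_t$ and $x_t$ by (3).
3. Select $Q_t$ pairs by any random design with inclusion probabilities at least $\rho_{\min}$.
4. Independently of step 3, draw and execute $A_t$, and form the context and weights.
5. Query the selected pairs and replace $\theta$ by $\bar\theta$ using (4) and (5).

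Apart from the selection and the $Q_t$ queries, a round takes $O(d_t)$ arithmetic operations.

## 5 Performance Analysis

The main bound holds for every query design allowed in step 3, including both allocations studied by Liu et al. (2026a).

**Theorem 1 (Horizon-free regret bound).** Under Assumption 1, in either query model, Algorithm 1 satisfies for every $T$ and every comparator $u$

$$
\operatorname{Reg}_T^{\alpha_m-\varepsilon}(u)\le\frac{2L}{\varepsilon\rho_{\min}}\ln\!\Big(\frac{4m}{\varepsilon}\Big)\,\mathbb E P_T(u). \tag{6}
$$

Moreover, $\operatorname{Reg}_T^{\alpha_m}(u)$ is at most the right-hand side of (6) plus $\varepsilon nLT$.

The second statement has the form of (2), with a larger factor and with the path length in place of the KL variation. Suppose $\max\{1,\mathbb EP_T\}\le\bar P\le nT\rho_{\min}$. Then $\varepsilon=\sqrt{\bar P/(nT\rho_{\min})}$ gives regret $\widetilde O(L\sqrt{nT\bar P/\rho_{\min}})$ at factor $\alpha_m$ itself. At the usual factors, no tuning to $T$ or $P_T$ is needed.

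**Corollary 2 (Regret bound with uniform querying).** Suppose $Q_t\ge\beta d_t$ for all $t$. Query a uniformly random set of $Q_t$ pairs, and take $\rho_{\min}=\beta$ and $\varepsilon=1/(6m)$. Then

$$
\operatorname{Reg}_T^{\alpha}(u)\le\frac{24\,L\,m\ln(5m)}{\beta}\,\mathbb EP_T(u),
$$

with $\alpha=1/2$ for full-context queries and $\alpha=1-1/e$ for partial-context queries.

In the example of Section 3, the regret is now bounded by a constant. Tables indexed by observations are covered too, by treating each agent-observation pair as an agent of its own.

**Curvature.** A utility has curvature at most $c$ if $F_t(v\mid S)\ge(1-c)F_t(\{v\})$ whenever $v\notin S$.

**Proposition 3 (Bounded curvature).** Suppose that, in addition, every $F_t$ has curvature at most a known $c\in(0,1]$. With partial-context queries, a variant of Algorithm 1 satisfies Theorem 1 with $2L$ in place of $L$ and $1-\frac ce+\frac{c^2}{30m}$ in place of $\alpha_m$. In particular, $\varepsilon=c^2/(30m)$ gives

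$$
\operatorname{Reg}_T^{1-c/e}(u)\le O\Big(\frac{Lm}{c^2\rho_{\min}}\ln\frac mc\Big)\,\mathbb EP_T(u).
$$

**Zero budget.** The surplus in the factor can also pay for exploration.

**Proposition 4 (Bandit feedback).** Let each $F_t$ be normalized, monotone and submodular. Suppose that there are no queries and that agents may stay idle. The learner observes only a number $Y_t\in[0,1]$ whose conditional mean is the utility of the executed set. For $\alpha_m=1-(1-1/m)^m$ and $\varepsilon\in(0,1]$, a variant of Algorithm 1 satisfies

$$
\operatorname{Reg}_T^{\alpha_m-2\varepsilon}(u)\le\frac{2(n+1)d}{\varepsilon^2}\ln\!\Big(\frac{4m(n+1)}\varepsilon\Big)\,\mathbb EP_T(u).
$$

With $\varepsilon=1/(12m)$, the static $(1-1/e)$-regret of a fixed team is $O(n^3m^3\ln(nm))$ for all $T$.

## 6 Lower Bounds

Consider a fixed team of $n$ agents with $m$ actions each, so that $d=nm$, and a constant budget $Q\in\{1,\dots,d\}$. Set $(\alpha_\infty,K)=(1/2,\,Q)$ for full-context queries and $(\alpha_\infty,K)=(1-1/e,\,Q+n)$ for partial-context queries. The learner may use unlimited computation and may choose each query after seeing earlier answers.

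**Theorem 5 (Query-dependent lower bound).** There is an absolute constant $C$ with the following property. Let $\frac1{6m}\le\varepsilon\le\frac1{1500}$, let $n$ be a multiple of $2m$ that is large enough in terms of $m$, and let $d/(K\varepsilon^2)\le T\le e^{n/m^2}$. There are an adaptive environment satisfying Assumption 1 and a stagewise optimal comparator $u$ such that, for every learner,

$$
\mathbb EP_T(u)\le \frac{C\varepsilon^2KT}{m}\qquad\text{and}\qquad\operatorname{Reg}_T^{\alpha_\infty-\varepsilon}(u)\ge\frac{\varepsilon nLT}2 .
$$

Consequently,

$$
\operatorname{Reg}_T^{\alpha_\infty-\varepsilon}(u)\ge\frac{Ld}{2CK\varepsilon}\,\mathbb EP_T(u).
$$

Regret increases with the factor, and $\alpha_m>\alpha_\infty$. In this range of $\varepsilon$, the coefficient of $\mathbb EP_T$ in (6) with $\rho_{\min}=Q/d$ is therefore optimal up to $O(\ln m)$. So is the coefficient in Corollary 2 when $m\ge250$. This holds for all $Q$ with full-context queries and for $Q\ge n$ with partial-context queries. In these regimes, no query allocation improves the worst-case coefficient of uniform querying by more than a logarithm.

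The factors also leave little room. Mirrokni et al. (2008) consider allocating $n$ items among $m$ bidders with monotone submodular valuations. For fixed $m\ge2$ and $\gamma>0$, they prove that a $(1-(1-1/m)^m+\gamma)$-approximation needs exponentially many value queries in $n$, even with randomization. Taking items as agents and bidders as actions gives a time-invariant instance of our problem, with $L$ at most the optimal value. Hence no larger factor admits regret $\operatorname{poly}(n)\,L\,T^{1-\Omega(1)}$, and our partial-context factor is optimal for every $m$.

For full-context queries, our factor is $\frac12+\frac1{4m-2}$. The next result, a finite-$m$ counterpart of the barrier of Pedramfar and Aggarwal (2026), shows that the surplus over $1/2$ can at most be doubled.

**Proposition 6 (Limit of full-context queries).** Fix $m\ge2$ and $\gamma\in(0,1/10]$, and let $n$ be large. There is a random time-invariant utility with $L=3$ and optimal value $2n$ on which every full-context learner has expected average utility at most $(\frac12+\frac1{2m}+\gamma)\,2n$, for all $T\le e^{\gamma^2n}$.

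## 7 Conclusion

Under a query budget, approximate dynamic regret is controlled by the comparator's path length, at a cost of $\widetilde\Theta(md/Q)$ per change in the full-context model. Three gaps remain. The best full-context factor is only located between $m/(2m-1)$ and $(m+1)/(2m)$. The partial-context bounds differ by a further factor of order $n/Q$ when $Q<n$. Finally, Theorem 5 uses an environment that reacts to past queries, so oblivious environments may allow a smaller cost. We have not treated communication constraints or run simulations.

## Appendix A. Proof of Theorem 1

We use three lemmas. The first two concern a single round, so we drop the index $t$.

**Lemma 7 (First-order inequalities).** For $y\in\mathcal P$ and $u\in\mathcal F$,

$$
\widetilde f(u)-\widetilde f(y)\le\sum_v u_v(1-y_v)\nabla_v\widetilde f(y),\qquad\langle y,\nabla\widetilde f(y)\rangle\le\widetilde f(y).
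$$

*Proof.* Draw $O\sim\mathcal D(u)$ and $S\sim\mathcal D(y)$ independently. By monotonicity and submodularity,

$$
F(O)-F(S)\le\sum_{v\in O\setminus S}F(v\mid S)\le\sum_{(i,a)\in O}\mathbf 1\{(i,a)\notin S\}\,F((i,a)\mid S^{-i}).
$$

The event $(i,a)\notin S$ has probability $1-y_{i,a}$ and is independent of $S^{-i}$. Taking expectations and using (1) gives the first inequality. The second is the expectation of $\sum_{v\in S}F(v\mid S\setminus\{v\})\le F(S)$, which follows from submodularity by telescoping. ∎

Let $r$ be the expectation of $\widehat g$ given everything that precedes the learner's draws in the round. Since the queried pairs are selected independently of the context, $r_{i,a}=\mathbb E[\omega_{i,a}F((i,a)\mid S^{-i})]$.

**Lemma 8 (Linearization).** In both query models, for every $u\in\mathcal F$,

$$
\alpha_m\widetilde f(u)-\widetilde f(x)\le\langle u-p,r\rangle,\qquad\langle p,r\rangle\le\widetilde f(x).
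$$

For the partial-context rule, this holds with factor $1-e^{-\tau}$ for any $\tau>0$ and any $x\in\mathcal F$ with $x\ge y(\tau)$.

*Proof. Full context.* Here $r_v=\alpha_m(1-\psi(p_v))\nabla_v\widetilde f(x)$. By (3) and Lemma 7,

$$
\langle u,r\rangle\ge\alpha_m\big(\widetilde f(u)-\widetilde f(x)\big).
$$

We have $q(1-\psi(q))=(1-1/m)\psi(q)$ and $\alpha_m(1-1/m)=1-\alpha_m$. Using (3) and Lemma 7 again,

$$
\langle p,r\rangle=(1-\alpha_m)\sum_v\psi(p_v)\nabla_v\widetilde f(x)\le(1-\alpha_m)\widetilde f(x).
$$

Both claims follow.

*Partial context.* Here $r_v=\int_0^\tau e^{z-\tau}e^{-zp_v}\nabla_v\widetilde f(y(z))\,dz$. Let $\Phi(z)=\widetilde f(y(z))$ and $I=\int_0^\tau e^{z-\tau}\Phi(z)\,dz\ge0$. Since $y_v'(z)=p_ve^{-zp_v}$ and $\Phi(0)=0$, integration by parts gives

$$
\langle p,r\rangle=\int_0^\tau e^{z-\tau}\Phi'(z)\,dz=\Phi(\tau)-I.
$$

Since $e^{-zp_v}=1-y_v(z)$, Lemma 7 gives

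$$
\langle u,r\rangle\ge\int_0^\tau e^{z-\tau}\big(\widetilde f(u)-\Phi(z)\big)dz=(1-e^{-\tau})\widetilde f(u)-I.
$$

Finally, $\Phi(\tau)\le\widetilde f(x)$ by (1), because $y(\tau)\le x$. For $\tau=m\ln\frac m{m-1}$ we have $1-e^{-\tau}=\alpha_m$. ∎

**Lemma 9 (Pathwise tracking bound).** Let $\varepsilon\in(0,1]$ and $\eta>0$. Run step 1 and update (5) on any vectors with $0\le\eta\widehat g_{v,t}\le\varepsilon/2$. Then all logits stay in $[0,\Lambda]$, where $\Lambda=\ln(4m/\varepsilon)$. For every sequence $u_t\in\mathcal F_t$,

$$
\sum_{t=1}^T\langle u_t-p_t,\widehat g_t\rangle\le\frac\Lambda\eta P_T(u)+\varepsilon\sum_{t=1}^T\langle p_t,\widehat g_t\rangle .
$$

*Proof.* Fix an agent and let $U=\sum_a(e^{\theta_a}-1)$. We show by induction that $U\le U^*:=m(2+\varepsilon)/\varepsilon$. Initially $U=0$, and step 1 cannot increase $U$.

Consider an update. Put $\gamma_a=\eta\widehat g_a$, $\bar\gamma=\langle p,\gamma\rangle$ and $b=e^{-(1+\varepsilon)\bar\gamma}$. Since $b\le1\le e^{\theta_a+\gamma_a}$,

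$$
e^{\bar\theta_a}-1=\max\{0,\,be^{\theta_a+\gamma_a}-1\}\le b\,(e^{\theta_a+\gamma_a}-1).
$$

We sum this over $a$ using three facts:

- $e^{\gamma_a}\le1+\gamma_a+\gamma_a^2\le1+(1+\varepsilon/2)\gamma_a$;
- $\sum_ae^{\theta_a}\gamma_a=\bar\gamma\sum_ae^{\theta_a}\le\bar\gamma(U+m)$;
- $b\le1/(1+(1+\varepsilon)\bar\gamma)$.

The result is

$$
\sum_a(e^{\bar\theta_a}-1)\le\frac{U+(1+\varepsilon/2)(U+m)\bar\gamma}{1+(1+\varepsilon)\bar\gamma}\le U^*,
$$

where the last step uses $U\le U^*$ and $(1+\varepsilon/2)(U^*+m)=(1+\varepsilon)U^*$. Thus every logit is at most $\ln(1+U^*)\le\Lambda$.

Now number the agent's active rounds $l=1,\dots,k$. Extend all vectors by zero to unavailable actions, and put $u^0=u^{k+1}=0$. By (5),

$$
\eta\langle u^l,\widehat g^l\rangle-(1+\varepsilon)\eta\langle p^l,\widehat g^l\rangle\le\langle u^l,\bar\theta^l-\theta^l\rangle .
$$

Step 1 gives $\theta^1=0$ and $\langle u^{l+1},\theta^{l+1}\rangle=\langle u^{l+1},\bar\theta^l\rangle$. The right-hand sides therefore sum to

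$$
\sum_{l=1}^k\langle u^l-u^{l+1},\bar\theta^l\rangle\le\Lambda\sum_{l=1}^k\|(u^l-u^{l+1})_+\|_1=\Lambda\sum_{l=1}^k\|(u^l-u^{l-1})_+\|_1 .
$$

The equality holds because each coordinate starts and ends at zero, so its total decrease equals its total increase. Summing over agents proves the lemma. ∎

**Proof of Theorem 1.** We have $0\le\widehat g_{v,t}\le L/\rho_{\min}$, so Lemma 9 applies. Both $u_t$ and $p_t$ are determined before the draws of round $t$, so taking expectations replaces $\widehat g_t$ by $r_t$.

Write $B=\mathbb E\sum_t\widetilde f_t(u_t)$ and $W=\mathbb E\sum_t\widetilde f_t(x_t)=\mathbb E\sum_tF_t(A_t)$. Let $R=\Lambda\,\mathbb EP_T(u)/\eta$, which is the right-hand side of (6). Lemmas 8 and 9 give

$$
\alpha_mB-W\le R+\varepsilon\,\mathbb E\sum_t\langle p_t,r_t\rangle .
$$

The bound $\langle p_t,r_t\rangle\le nL$ proves the second statement. The bound $\langle p_t,r_t\rangle\le\widetilde f_t(x_t)$ gives $(1+\varepsilon)W\ge\alpha_mB-R$. Since $\alpha_m/(1+\varepsilon)\ge\alpha_m-\varepsilon$, we get $W\ge(\alpha_m-\varepsilon)B-R$, which is (6). ∎

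## Appendix B. Proof of Corollary 2

With full-context queries, $\alpha_m-\frac12=\frac1{4m-2}\ge\frac1{6m}$. With partial-context queries, the inequality $k+1\le k2^k$ gives

$$
m\ln\Big(1-\frac1m\Big)=-1-\sum_{k\ge1}\frac1{(k+1)m^k}\le-1+\ln\Big(1-\frac1{2m}\Big).
$$

Hence $\alpha_m-(1-1/e)\ge\frac1{2em}\ge\frac1{6m}$. Apply (6) with $\ln(24m^2)\le2\ln(5m)$. ∎

## Appendix C. Proof of Proposition 3

We split off a modular part, following Sviridenko et al. (2017). As in Pedramfar and Aggarwal (2026), this part uses only singleton values. Let $\ell_v=(1-c)F(\{v\})$ and $G(S)=F(S)-\sum_{v\in S}\ell_v$. Then $G$ is normalized, monotone and submodular, and $\langle\ell,u\rangle\ge(1-c)\widetilde f(u)$ by subadditivity. Set

$$
\zeta=\frac c{2em},\qquad\kappa=1-m\zeta^2,\qquad\tau=\frac\kappa{1-\zeta}.
$$

Then $m\zeta^2\le\zeta$ and $1\le\tau\le2$. Also $m\zeta^2\le e^{-2}$, so $\kappa\ge1-e^{-\tau}$.

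*Policy.* The maximum of $1-e^{-\tau q}-\kappa q$ over $q\ge0$ is attained at $e^{-\tau q}=1-\zeta$. It equals $\zeta+(1-\zeta)\ln(1-\zeta)\le\zeta^2$. Therefore

$$
\sum_a\max\{\kappa p_{i,a},\,1-e^{-\tau p_{i,a}}\}\le\kappa+m\zeta^2=1.
$$

Normalizing these maxima gives a policy $x\in\mathcal F$ with $x\ge\kappa p$ and $x\ge y(\tau)$.

*Queries.* Let $b_v=\int_0^\tau e^{z-\tau}e^{-zp_v}dz\le1-e^{-\tau}\le\kappa$. With probability $1/2$, use the partial-context rule with this $\tau$ and with doubled weights. Otherwise use $S=\varnothing$ and $\omega_v=2(1-c)(\kappa-b_v)$. All weights lie in $[0,2]$. Since $\nabla\widetilde f=\nabla\widetilde G+\ell$, the mean of (4) is $r=r^G+\kappa\ell$, where $r^G$ is the partial-context mean for $G$.

*Linearization.* Apply Lemma 8 to $G$ and use $\kappa p\le x$. This gives $\langle p,r\rangle\le\widetilde f(x)$ and

$$
\langle u-p,r\rangle+\widetilde f(x)\ge(1-e^{-\tau})\widetilde f(u)+(\kappa-1+e^{-\tau})\langle\ell,u\rangle\ge\big[c(1-e^{-\tau})+(1-c)\kappa\big]\widetilde f(u).
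$$

We have $e^{-\tau}\le\frac1{e\tau}=\frac{1-\zeta}{e(1-m\zeta^2)}\le\frac{1-\zeta+m\zeta^2}e$. The bracket is thus at least

$$
1-\frac ce+\frac{c\zeta}e-m\zeta^2=1-\frac ce+\frac{c^2}{4e^2m}\ge1-\frac ce+\frac{c^2}{30m}.
$$

The proof of Theorem 1 now applies with $2L$ in place of $L$. ∎

## Appendix D. Proof of Proposition 4

Draw $A$, $S$ and $\omega$ by the partial-context rule. With probability $1-\varepsilon$, execute $A$ and set $\widehat g=0$. Otherwise pick $(i,a)\in\Omega_t$ uniformly. Execute $S^{-i}\cup\{(i,a)\}$ with probability $\omega_{i,a}$, and $S^{-i}$ with the remaining probability. Set $\widehat g_{i,a}=d_tY_t/\varepsilon$ and all other coordinates to zero. Update by (5) with slack $\varepsilon'=\varepsilon/(n+1)$ and step $\eta=\varepsilon\varepsilon'/(2d)$, so that Lemma 9 applies with $\varepsilon'$.

The conditional mean of $\widehat g_{i,a}$ is $r_{i,a}+b_i$, where $b_i=\mathbb EF_t(S^{-i})\le\widetilde f_t(x_t)$. The offsets $b_i$ cancel in the inner product with $u_t-p_t$. By Lemma 8, the conditional mean of $\langle p_t,\widehat g_t\rangle$ is at most $(n+1)\widetilde f_t(x_t)$.

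Let $R$ be the claimed bound, $B=\mathbb E\sum_t\widetilde f_t(u_t)$ and $W=\mathbb E\sum_t\widetilde f_t(x_t)$. Lemmas 8 and 9 give $\alpha_mB-W\le R+\varepsilon W$. The expected total utility is therefore at least

$$
(1-\varepsilon)W\ge\frac{1-\varepsilon}{1+\varepsilon}(\alpha_mB-R)\ge(\alpha_m-2\varepsilon)B-R.\qquad∎
$$

## Appendix E. Proof of Theorem 5

The utility conceals an optimal joint action from every set that overlaps it little, as in Nemhauser and Wolsey (1978), Mirrokni et al. (2008) and Pedramfar and Aggarwal (2026). To obtain a rate, we give the hidden actions a small noisy advantage and move them whenever they become identifiable.

**Lemma 10 (Hard utilities).** Let $J,N\ge1$ and $M\ge0$ be integers. Let $\varphi:\mathbb Z_{\ge0}\to[0,V]$ be concave and nondecreasing, with $\varphi(0)=0$ and $\Delta\varphi(s):=\varphi(s+1)-\varphi(s)\le1$. Suppose that

$$
V-\varphi(k+J)\le N\Delta\varphi(k+J-1)+(M-k)_+\qquad\text{for all }k\ge0. \tag{7}
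$$

With $\sigma(j)=\min\{(j-J)_+/N,\,1\}$, define

$$
h(j,k)=\varphi(k+\min\{j,J\})+\sigma(j)\big(V-\varphi(k+J)\big)+\frac{JM-(J-j)_+(M-k)_+}{N}.
$$

For disjoint sets $X$ and $X'$, the function $S\mapsto h(|S\cap X|,|S\cap X'|)$ is normalized, monotone and submodular. Its marginal gains are at most $1+\max\{J,M\}/N$. It takes the maximum value $V+JM/N$ of $h$ whenever $|S\cap X|\ge J+N$.

*Proof.* Clearly $h(0,0)=0$. The difference in $k$ is

$$
h(j,k+1)-h(j,k)=(1-\sigma(j))\,\Delta\varphi(k+\min\{j,J\})+\frac{(J-j)_+}N\mathbf 1\{k<M\}.
$$

It is nonnegative and nonincreasing in both arguments. In particular, the mixed second difference is nonpositive. The difference in $j$ is

$$
h(j+1,k)-h(j,k)=\begin{cases}\Delta\varphi(k+j)+(M-k)_+/N,&j<J,\\ (V-\varphi(k+J))/N,&J\le j<J+N,\\ 0,&j\ge J+N.\end{cases}
$$

It is nonnegative, and it is nonincreasing in $j$ by concavity and (7). This proves monotonicity and submodularity. The largest differences occur at $(0,0)$, which bounds the marginal gains. For $j\ge J+N$ we have $h(j,k)=V+JM/N$ for all $k$, and this is the maximum by monotonicity. ∎

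We use two choices.

- **(F)** $V=N+M+J$ and $\varphi(s)=\min\{s,V\}$. The left side of (7) is $(N+M-k)_+$. When it is positive, $\Delta\varphi(k+J-1)=1$, so (7) holds.
- **(P)** $M=0$, $V=N$ and $\varphi(s)=N(1-(1-1/N)^s)$. Then (7) reads $(1-1/N)^{k+J}\le(1-1/N)^{k+J-1}$.

**The environment.** By scaling, assume $L=2$. Set

$$
\delta=750\varepsilon\le\tfrac12,\qquad J=\frac{5n}m,\qquad N=\frac n2-2J.
$$

The range of $\varepsilon$ gives $J\le30\varepsilon n\le n/50$. For full-context queries, use (F) with $M=\lfloor(1-\delta)n/2\rfloor-2J$. For partial-context queries, use (P). In both cases the marginal gains are at most $2$, and $h\le n$.

The environment keeps a hidden joint action $O_t=\{(i,o_{i,t})\}_i$, initially uniform. In each round, every pair is independently *live*, with probability $1/2$ if it belongs to $O_t$ and $(1-\delta)/2$ otherwise. The utility $F_t$ is given by Lemma 10, where $X$ is the set of live pairs in $O_t$ and $X'$ is the set of other live pairs.

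Call a pair *exposed* at round $t$ if it is queried or, in the partial-context model, if it belongs to $A_t$. At most $K$ pairs are exposed per round.

For each agent, the environment also keeps a distribution $\pi$ on its actions, initially uniform. After the round, let $E$ be the set of the agent's exposed actions. Set $\lambda_a=1/(1-\delta)$ if $a\in E$ is live, $\lambda_a=1/(1+\delta)$ if $a\in E$ is not live, and $\lambda_a=1$ if $a\notin E$. Define

$$
\pi'_a=\frac{\pi_a\lambda_a}{\langle\pi,\lambda\rangle},\qquad H=\{a:\pi'_a>3/m\},\qquad\mu=\pi'(H).
$$

If $o_{i,t}\in H$, the environment *redraws* this hidden action uniformly. Otherwise it keeps it. The distribution for the next round is

$$
\pi''_a=\pi'_a\mathbf 1\{a\notin H\}+\mu/m\le4/m .
$$

The comparator $u_t$ plays $O_t$ if $O_t$ is optimal for $F_t$, and some optimal joint action otherwise.

**An ideal process.** Condition on the learner's random seed. In the *ideal process*, the environment evolves by the same rules, but queries are answered as follows. A pair that is not live gets answer $0$. A live pair gets answer $1$ in the full-context model. In the partial-context model it gets $\Delta\varphi(s')$, where $s'$ counts the live pairs in the query's context.

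These answers depend only on the statuses of exposed pairs. Hence $A_t$ and the next pair to be exposed are functions of previously exposed statuses. Given $O_t$, the likelihood of a round's exposed statuses therefore factors over agents, with the factor of agent $i$ proportional to $\lambda_{o_{i,t}}$. Redraws also act separately on each agent. By induction, given the statuses exposed so far, the hidden actions are independent across agents. Their laws are $\pi$ before the round, $\pi'$ after its exposures, and $\pi''$ after the redraw step.

**Lemma 11 (Few redraws).** In the ideal process, the expected total number of redraws is at most $576\,\delta^2KT/m$.

*Proof.* Fix an agent and a round. We have $\lambda_a\ge2/3$ and $|\lambda_a-1|\le2\delta\mathbf 1\{a\in E\}$. Therefore

$$
|\pi'_a-\pi_a|=\pi_a\frac{|\lambda_a-\langle\pi,\lambda\rangle|}{\langle\pi,\lambda\rangle}\le3\delta\pi_a\big(\mathbf 1\{a\in E\}+\pi(E)\big).
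$$

Using $\pi_a\le4/m$,

$$
\|\pi'-\pi\|_2^2\le18\delta^2\Big(\sum_{a\in E}\pi_a^2+\pi(E)^2\|\pi\|_2^2\Big)\le\frac{144\,\delta^2}m\,\pi(E)\le\frac{576\,\delta^2|E|}{m^2}.
$$

The posterior $\pi'$ has conditional mean $\pi$, so $\mathbb E\|\pi'\|_2^2=\mathbb E\|\pi\|_2^2+\mathbb E\|\pi'-\pi\|_2^2$.

A redraw has conditional probability $\mu$. Since $\sum_{a\in H}(\pi'_a)^2\ge3\mu/m$,

$$
\|\pi''\|_2^2=\sum_{a\notin H}(\pi'_a)^2+\frac{2\mu(1-\mu)+\mu^2}m\le\|\pi'\|_2^2-\frac\mu m .
$$

The squared norm starts at its minimum value $1/m$. Telescoping over rounds gives $\sum_t\mathbb E\mu_t\le(576\,\delta^2/m)\sum_t\mathbb E|E_t|$. Summing over agents proves the lemma. ∎

**Good rounds.** Let $s$ be the number of live pairs in $A_t$. Call round $t$ *good* if

1. $|A_t\cap O_t|<J$;
2. $O_t$ has at least $n/2-J=N+J$ live pairs;
3. $|s-(1-\delta)n/2|\le J$.

In the ideal process, $|A_t\cap O_t|$ is conditionally a sum of $n$ independent indicators with total mean at most $4n/m$. Given $A_t$ and $O_t$ satisfying condition 1, the mean of $s$ is within $J/4$ of $(1-\delta)n/2$. Applying Hoeffding's inequality to the three conditions shows that a round fails to be good with probability at most $4e^{-2n/m^2}$. So the probability $\xi$ that some round is not good satisfies

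$$
\xi\le4Te^{-2n/m^2}\le4e^{-n/m^2}\le\frac{\varepsilon^2}{nm}
$$

for large $n$.

In a good round, the true answers equal the ideal ones. Indeed, the counts $(j,k)$ of any context have $j<J$. In case (P), the claim follows because $h(j,k)=\varphi(j+k)$ for $j\le J$. In case (F), the context $A_t^{-i}$ has $k\ge(s-1)-(J-1)\ge M$ and $j+k+1\le n/2+J+1\le V$. Hence $h(j,k)=j+k+JM/N$ both before and after the queried pair is added.

Run the true and ideal processes with the same randomness. They coincide until the first round that is not good. Thus, with probability $1-\xi$, they coincide throughout and every round is good.

**Path length.** In a good round, $O_t$ is optimal by condition 2 and Lemma 10. If all rounds are good, $P_T(u)$ is at most $n$ plus the number of redraws. In any case $P_T(u)\le nT$. The condition $T\ge d/(K\varepsilon^2)$ means $n\le\varepsilon^2KT/m$, so

$$
\mathbb EP_T(u)\le n+\frac{576\,\delta^2KT}m+\xi nT\le\frac{C\varepsilon^2KT}m,\qquad C=2+576\cdot750^2 .
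$$

**Regret.** Consider a good round. In case (F), $F_t(O_t)\ge V\ge(2-\delta)n/2-4J$ and $F_t(A_t)\le s+J\le(1-\delta)n/2+2J$. Hence

$$
\tfrac12F_t(O_t)-F_t(A_t)\ge\delta n/4-4J.
$$

In case (P), $F_t(O_t)=N$ and $F_t(A_t)=\varphi(s)$. Put $w=N-1-s\ge\delta n/2-4J\ge0$. Since $(1-1/N)^{N-1}\ge1/e$ and $(1-1/N)^{-w}\ge1+w/N$,

$$
(1-1/e)F_t(O_t)-F_t(A_t)=N\big((1-1/N)^s-1/e\big)\ge w/e .
$$

In both cases the gap is at least $\delta n/6-4J\ge125\varepsilon n-120\varepsilon n=5\varepsilon n$. Lowering the factor by $\varepsilon$ costs at most $\varepsilon n$ per round, and no round contributes less than $-n$. Therefore

$$
\operatorname{Reg}_T^{\alpha_\infty-\varepsilon}(u)\ge(1-\xi)\,4\varepsilon nT-\xi nT\ge\varepsilon nT=\varepsilon nLT/2 .
$$

Both bounds hold for every seed, and hence on average. Combining them with $d=nm$ gives the last statement of the theorem. ∎

## Appendix F. Proof of Proposition 6

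Use Lemma 10 with choice (F), $J=\lceil(1/m+\gamma)n\rceil$ and $N=M=n-J$. Let $X$ be a uniformly random joint action $O$, and let $X'$ consist of all other pairs. For large $n$ we have $J\le2n/3$, so the marginal gains are at most $3$. The optimal value is $F(O)=V+J=2n$.

Suppose $|A\cap O|<J$. Then each context $A^{-i}$ has $j<J$ and $k\ge n-J=M$, and $n\le V$. So $F(A)=n+J$, and every full-context query at $A$ returns $1$.

Run the learner with all answers equal to $1$. Its joint actions are then independent of $O$. By Hoeffding's inequality, the probability that any of them shares at least $J$ pairs with $O$ is at most $Te^{-2\gamma^2n}\le e^{-\gamma^2n}$. Outside this event, the run coincides with the true one. The expected average utility is therefore at most

$$
n+J+2ne^{-\gamma^2n}\le(1+1/m+2\gamma)\,n
$$

for large $n$. ∎
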